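# Lossless Architectures: When Gradient Descent Ascent Solves Hidden Games between Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hidden convex-concave game, two players control the parameters of nonlinear maps whose outputs enter a convex-concave payoff. Flokas, Vlatakis-Gkaragkounis and Piliouras proved that plain gradient descent ascent (GDA) solves strict games of this kind from safe initializations, provided that no two output coordinates share a parameter. Neural networks violate this hypothesis, and we determine what replaces it. A smooth architecture of full rank avoids cycles in all hidden strictly convex-concave games, against all lossless opponents, if and only if it is itself *lossless*: two line integrals vanish on every closed training path. Every network ending in a linear layer becomes lossless once a linear path of full row rank, however weak, is added in parallel. For ReLU networks with such a path, GDA converges to the von Neumann solutions from every initialization, at every depth and width, with all layers trained and with no preconditioning or timescale separation. We also treat stochastic updates and weight decay. For two-layer networks we show that the rank requirement on the path is sharp.

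## 1 Introduction

Many adversarial learning problems are convex-concave in the outputs of two models and non-convex non-concave in their parameters. Flokas, Vlatakis-Gkaragkounis and Piliouras [FVP21], building on [VFP19], formalized them as hidden convex-concave (HCC) games:

$$\min_{\theta\in\mathbb R^N}\max_{\phi\in\mathbb R^M}L(F(\theta),G(\phi)).$$

They obtained non-local convergence of GDA for *separable* maps, in which each output coordinate has its own block of parameters. A single shared hidden layer destroys separability.

Later work has mostly handled shared parameters by changing the algorithm. The tools include natural gradients and preconditioning [MSGP22, SVMP23], inner regression loops [DVL+25], and regularization with separated timescales [KVGP25]. These results assume that the maps remain nondegenerate. Patel and Vlatakis-Gkaragkounis [PV25] verify nondegeneracy along alternating GDA for smooth two-layer networks. They need a strongly convex-concave game, width cubic in the sample size, and a trajectory that stays near a Gaussian initialization. The two-sided Polyak–Łojasiewicz condition behind their analysis does not by itself make GDA converge [Mou26]. This leaves the following question.

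**For which architectures does unmodified GDA find the von Neumann solution, and are deep networks among them?**

**Our class of games.** Training moves $\theta$ along the gradients of the coordinates of $F$, weighted by a signal $u(t)$. We call $F$ *lossless* if $\oint u\,dt$ and $\oint\langle F,u\rangle\,dt$ vanish whenever $\theta$ returns to its starting point. Separable maps are lossless. So are *wide-and-deep* maps [CKH+16]

$$F(c,\psi)=\Phi c+\mathcal N(\psi),$$

where $\Phi$ is a fixed matrix of full row rank and $\mathcal N$ is any network ending in a linear layer.

**Our solution concept.** As in [FVP21], the outputs should approach a saddle point of $L$. Stationarity in parameter space is not enough.

**Our results.**

*Convergence.* GDA converges in strict HCC games between safely initialized lossless maps (Theorem 1). For wide-and-deep ReLU networks every initialization is safe, so convergence is global (Theorem 2). Nothing is assumed about the rank of the Jacobian of $\mathcal N$. The result extends to stochastic discrete updates (Theorem 3).

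*Necessity.* If a smooth map of full rank is not lossless, it cycles in a quadratic, strongly convex, strongly concave game against a lossless opponent (Theorem 4). This gives an exact characterization (Theorem 5). For two-layer ReLU networks of any width, it shows that a rank-deficient $\Phi$ does not suffice (Theorem 7).

*Regularization.* The linear path could represent the solution alone, so one may ask what the deep part learns. For smooth networks under vanishing weight decay, it approaches the critical points of *supervised ridge regression onto the von Neumann solution* (Theorem 6).

*Earlier ideas used here.* Losslessness is a notion from control theory [Wil72], applied to learning in games in [CP21]. Shamir [Sha18] observed, for minimization, that a skip connection to the output lets gradient descent compete with linear predictors whatever the hidden layers do. Theorem 2(b) is the counterpart of his observation for games. Euler's identity for networks is standard [LL20, KYMG23]. Commuting parametrizations reduce to mirror descent [LWLA22], and [BKP+26] exhibit a regret barrier when such a reduction fails. Wide-and-deep maps do not commute in general, and our proofs use no such reduction. Theorem 4 resembles converse passivity theorems [KS18], with the added difficulty that the destabilizing system must itself be a player running gradient ascent.

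**Organization.** Section 2 sets up the model, Section 3 states the main results, and Section 4 gives applications. Section 5 discusses their limits. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean, and $\|\psi\|_\Lambda^2=\psi^\top\Lambda\psi$. For $\Phi$ of full row rank, $\Phi^+=\Phi^\top(\Phi\Phi^\top)^{-1}$. The Clarke Jacobian $\partial F(\theta)$ of a locally Lipschitz map is the convex hull of the limits of $DF$ at nearby points of differentiability. It equals $\{DF(\theta)\}$ where $F$ is $C^1$.

### 2.2 Hidden Convex Concave Games

Throughout, $F=(f_1,\dots,f_n):\mathbb R^N\to\mathbb R^n$ and $G:\mathbb R^M\to\mathbb R^m$ are locally Lipschitz. The payoff $L\in C^2(\mathbb R^n\times\mathbb R^m)$ is convex concave, and its set $\mathrm{Solution}(L)$ of saddle points is nonempty. Following [FVP21], $L$ is *strictly convex concave* if, at every $(x,y)$, either $L(\cdot,y)$ is strictly convex or $L(x,\cdot)$ is strictly concave.

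Write $x=F(\theta)$, $y=G(\phi)$ and $z=(x,y)$. A GDA trajectory is a maximal absolutely continuous solution of

$$\dot\theta\in-\partial F(\theta)^\top\nabla_xL(z),\qquad \dot\phi\in\partial G(\phi)^\top\nabla_yL(z).\tag{1}$$

**Definition 1.** Let $\Lambda\succeq0$ be diagonal. A locally Lipschitz map $\mathcal N$ is *$\Lambda$-homogeneous* if $\mathcal N(e^{s\Lambda}\psi)=e^s\mathcal N(\psi)$ for all $s$ and $\psi$. A *wide-and-deep map* is $\Phi c+\mathcal N(\psi)$ with such an $\mathcal N$ and with $\Phi$ of full row rank. It is *graded* if $\Lambda\succ0$.

Think of $\mathcal N$ as the list of a network's outputs on a finite set of inputs. Any network ending in a linear layer is $\Lambda$-homogeneous, with $\Lambda$ the identity on that layer and zero elsewhere. A feedforward ReLU network of depth $d$ admits $\Lambda\succ0$: give each weight the exponent $1/d$ and each bias in layer $l$ the exponent $l/d$. Convolutions, max pooling and leaky ReLUs are allowed. The matrix $\Phi$ may consist of frozen features, or it may be $\varepsilon I$ for any $\varepsilon>0$.

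### 2.3 Paths and Loops

A *path* of $F$ is a solution of $\dot\theta\in\partial F(\theta)^\top u(t)$ on a compact interval, together with its bounded measurable *control* $u$. Its *impulse* is $\int u\,dt$ and its *work* is $\int\langle F(\theta),u\rangle\,dt$. A *loop* at $\theta_0$ is a path that starts and ends there. Let $\mathrm{Reach}(\theta_0)$ be the set of endpoints of paths from $\theta_0$.

**Definition 2.** $F$ is *lossless at $\theta_0$* if every loop at $\theta_0$ has zero impulse and zero work.

Impulse and work add under concatenation and change sign when a path is reversed. For a lossless map, they therefore depend only on the endpoint $\theta$ of a path from $\theta_0$. Call them $W(\theta)$ and $E(\theta)$, and define on $\mathrm{Reach}(\theta_0)$

$$H^F_p=E-\langle p,W\rangle,\qquad p\in\mathbb R^n.$$

**Definition 3.** The initialization $\theta_0$ is *safe for $p$* if:

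- $F$ is lossless at $\theta_0$;
- $H^F_{p'}$ is bounded below for every $p'$ near $p$;
- $F$ and $\partial F$ are bounded on each sublevel set of $H^F_p$.

**Lemma 1.**

(i) *For separable $C^2$ maps with complete gradient flows, an initialization that is safe in the sense of [FVP21] is safe in the sense of Definition 3.*

(ii) *If $\Phi$ has full row rank, every initialization of $c\mapsto\Phi c$ is safe for every $p$, and $H_p=\frac12\|c-\Phi^+p\|^2+\mathrm{const}$.*

(iii) *Let $S\in C^1$ be lossless at $c_0$, and let $\mathcal N$ be $\Lambda$-homogeneous. Then $F(c,\psi)=S(c)+\mathcal N(\psi)$ is lossless at every $(c_0,\psi_0)$, and*
$$H^F_p=H^S_p(c)+\tfrac12\|\psi\|^2_\Lambda+\mathrm{const}.$$
*Suppose also that $c_0$ is safe for $p$, and that $\mathcal N$ and $\partial\mathcal N$ are bounded on sublevel sets of $\|\psi\|_\Lambda$, as happens when $\Lambda\succ0$. Then $(c_0,\psi_0)$ is safe for $p$.*

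## 3 Learning in Hidden Convex Concave Games

### 3.1 General Case

With shared parameters, the outputs need not obey a closed differential equation. The Lyapunov argument of [FVP21] survives without one.

**Lemma 2.** *If $F$ and $G$ are lossless at their initializations, then along (1), for every $(x',y')$,*
$$\frac{d}{dt}\Big[H^F_{x'}(\theta)+H^G_{y'}(\phi)\Big]\le L(x',y)-L(x,y').$$

**Theorem 1.** *Let $L$ be strictly convex concave and $(p,q)\in\mathrm{Solution}(L)$. If $\theta(0)$ is safe for $p$ and $\phi(0)$ is safe for $q$, then every GDA trajectory exists for all $t\ge0$, and $\mathrm{dist}(z(t),\mathrm{Solution}(L))\to0$.*

### 3.2 Games between Deep Networks

Let $F=\Phi c+\mathcal N(\psi)$ and $G=\Phi'c'+\mathcal N'(\psi')$ be wide-and-deep maps, with exponents $\Lambda$ and $\Lambda'$.

**Theorem 2 (Global convergence).**

(a) *If both maps are graded, every GDA trajectory is bounded. If $L$ is strictly convex concave, every bounded trajectory satisfies $\mathrm{dist}(z(t),\mathrm{Solution}(L))\to0$, whether or not the maps are graded.*

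(b) *For any convex concave $L$ and all $(x',y')$, the averages $\bar x_t,\bar y_t$ of the outputs over $[0,t]$ satisfy*
$$L(\bar x_t,y')-L(x',\bar y_t)\le\frac{\|c(0)-\Phi^+x'\|^2+\|c'(0)-\Phi'^+y'\|^2+\|\psi(0)\|_\Lambda^2+\|\psi'(0)\|_{\Lambda'}^2}{2t}.$$

Choosing $\Lambda$ and $\Lambda'$ supported on the last layers makes the bound in (b) independent of the hidden layers.

For discrete time, put $w=(c,\psi,c',\psi')$ and $V=(\nabla_xL,-\nabla_yL)$. Let $J$ denote a block diagonal matrix with blocks in $\partial F$ and $\partial G$. Stochastic GDA is

$$w_{k+1}=w_k-\eta_k\big(J_k^\top V(z_k)+\zeta_k\big).$$

The steps $\eta_k>0$ are deterministic, and $J_k$ is determined by the past. Given the past, $\zeta_k$ has mean zero and second moment bounded by a fixed nondecreasing function of $\|w_k\|$.

**Theorem 3.** *Let both maps be graded and $L$ strictly convex concave. For every $w_0$ and $\epsilon\in(0,1)$ there is $s>0$ with the following property. If $\sum\eta_k=\infty$ and $\sum\eta_k^2\le s$, then $\mathrm{dist}(z_k,\mathrm{Solution}(L))\to0$ with probability at least $1-\epsilon$.*

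### 3.3 Losslessness Is Necessary

Any failure of Definition 2, however slight, can be turned into a cycle.

**Theorem 4.** *Let $F$ be $C^\infty$ with Jacobian of rank $n$ on an open set $U$. Suppose that some loop at $\theta_0$ inside $U$ has nonzero impulse or nonzero work. Then there are*

- *a quadratic, strongly convex, strongly concave $L$ on $\mathbb R^n\times\mathbb R^{n+2}$, and*
- *a graded $C^3$ wide-and-deep map $G$ with an initialization $\phi_0$,*

*such that GDA from $(\theta_0,\phi_0)$ is periodic with nonconstant outputs.*

By Theorem 1, the same opponent converges in the same game against every safe player. The failure is thus attributable to $F$.

**Theorem 5 (Characterization).** *Let $F\in C^\infty$ have Jacobian of rank $n$ on $\mathrm{Reach}(\theta_0)$. The following are equivalent.*

(a) *$F$ is lossless at $\theta_0$.*

(b) *In every strictly convex concave game, against every lossless opponent, GDA from $\theta_0$ has no nonconstant periodic trajectory.*

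*If $\mathrm{Reach}(\theta_0)$ is closed, they are also equivalent to the following.*

(c) *In every strictly convex concave game, against every opponent that is safe for its part of a solution, each trajectory from $\theta_0$ with bounded $\theta(t)$ satisfies $\mathrm{dist}(z(t),\mathrm{Solution}(L))\to0$.*

### 3.4 Rates and Regularization

Return to wide-and-deep maps and add weight decay:

$$\dot w=-J^\top V(z)-\delta(t)\,w.\tag{2}$$

Here $\delta\ge0$ is continuous, $\delta\to0$ and $\int\delta^2<\infty$. Let $\kappa>0$ be the smaller of the least eigenvalues of $\Phi\Phi^\top$ and $\Phi'\Phi'^\top$.

**Theorem 6.** *Let both maps be $C^3$, and let $L$ be $\mu$-strongly convex and $\mu$-strongly concave, with solution $z^*=(p,q)$. If the maps are graded, every trajectory of (2) is bounded. Along any bounded trajectory, $z(t)\to z^*$. Moreover:*

(a) *If $\delta=0$, then $\|z(t)-z^*\|\le Ce^{-\mu\kappa t}$, with $C$ depending on the initialization.*

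(b) *If $\int\delta=\infty$, every limit point of $\psi(t)$ is a critical point of*
$$\|\Phi^+(\mathcal N(\psi)-p)\|^2+\|\psi\|^2,$$
*and likewise for $\psi'$ and $q$.*

For $\Phi=\varepsilon I$, the objective in (b) is proportional to $\|\mathcal N(\psi)-p\|^2+\varepsilon^2\|\psi\|^2$. If $D\mathcal N D\mathcal N^\top\succeq\sigma^2I$ at a limit point $\bar\psi$, then $\|\mathcal N(\bar\psi)-p\|\le\varepsilon^2\|\bar\psi\|/\sigma$. When this bound is small, the deep part alone nearly implements the solution. For minimization, a similar slow phase of weight decay is studied in [BPD25].

## 4 Applications

**Neural min-max games.** The objectives of [PV25] are strongly convex-concave in the networks' outputs on a sample. After adding a linear path, Theorem 2 applies to them for ReLU networks of any size and initialization. If a ReLU network emits a strategy vector from one fixed input, nothing needs to be added: its output bias is a linear path with $\Phi=I$.

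**Generative adversarial networks.** Let $p_{\rm data}$ be a fully mixed distribution on $n\ge2$ points. Consider the Kullback–Leibler $f$-GAN payoff [NCT16], in its unnormalized form

$$L(x,y)=\langle x,y\rangle-\sum_ip_{{\rm data},i}\,(e^{y_i}-1).$$

It is strictly concave in $y$, and its unique solution is $(p_{\rm data},0)$. Let the discriminator be a wide-and-deep ReLU network. Let the generator be

$$x=\mathrm{sigmoid}(c)+a^2\pi(\psi),$$

where $\pi$ is any Lipschitz map into the simplex, such as a deep generative model. The first term is the generator of [FVP21]. The second is homogeneous, with exponent $1/2$ on $a$ and $0$ on $\psi$. Lemma 1 and Theorem 1 give $x(t)\to p_{\rm data}$ from every initialization.

**A sharp threshold for two-layer networks.** Fix inputs $\xi_1,\dots,\xi_n$ and any matrix $\Phi$ of frozen features, possibly zero. Put

$$f_i=(\Phi c)_i+\sum_{k}a_k\max\{0,\langle b_k,\xi_i\rangle\}.$$

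Call an initialization *regular* if:

- no $\langle b_k,\xi_i\rangle$ vanishes, and $DF$ has rank $n$;
- each unit is active either on no input or on at least two linearly independent inputs.

The second condition is automatic if every open half-space through the origin contains two independent inputs.

**Theorem 7.** *At any width and any regular initialization, this network is lossless if and only if $\operatorname{rank}\Phi=n$. In that case the initialization is safe for every $p$. Otherwise the conclusion of Theorem 4 holds.*

## 5 Discussion

Separability is one way to obtain losslessness, and losslessness is what excludes cycles. A well-conditioned Jacobian does not imply it, while an arbitrarily weak linear path of full row rank does.

The results have three limits. The linear path needs as many parameters as there are outputs, and Theorem 7 shows that this cannot be reduced in general. The sum of the two paths must enter $L$ convexly, so a softmax policy head is not covered. Finally, Theorem 4 constructs its opponent and does not claim that the cycle attracts an open set. It would be interesting to classify the architectures that fail against one fixed opponent.

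## Appendix A. Background

> We record the standard facts used below.

**Fact 1** [Cla83, AC84]. The Clarke Jacobian is upper semicontinuous with nonempty compact convex values. Hence (1) has local solutions, which extend for as long as they remain bounded. Along an absolutely continuous curve, $\frac d{dt}F(\theta)\in\partial F(\theta)\dot\theta$ almost everywhere.

**Fact 2** (orbit and Chow–Rashevskii theorems [Sus73; AS04, Ch. 5]). Consider $\dot\theta=\sum_iu_iX_i(\theta)$, with smooth vector fields on a manifold. The points reachable from a given point by piecewise constant controls form an immersed submanifold, to which the $X_i$ are tangent. By uniqueness of solutions, bounded measurable controls reach the same points. If the manifold is connected and the $X_i$ and their iterated brackets span every tangent space, then every point is reachable.

**Fact 3** (time change [FVP21, Lemma 1]). If $\gamma$ is an integral curve of a $C^1$ field $X$, then the solution of $\dot\theta=h(t)X(\theta)$ from $\gamma(0)$ is $\gamma(\int_0^th)$. The same differentiation proves this for bounded measurable $h$.

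## Appendix B. Preliminaries

> In each example we compute impulse and work explicitly. The linear path records the impulse, and Euler's identity accounts for the work of the deep part.

**Proof of Lemma 1.**

(i) Let $\gamma_i$ be the gradient ascent curve of $f_i$ through $\theta_i(0)$. Safety in [FVP21] means that $\theta_i(0)$ is not stationary and that $p_i$ lies in the open interval $f_i(\gamma_i(\mathbb R))$. In particular, $f_i\circ\gamma_i$ is strictly increasing.

By Fact 3, a path with impulse $W$ ends at $(\gamma_i(W_i))_i$ and has work $\sum_i\int_0^{W_i}f_i(\gamma_i(s))\,ds$. A loop therefore has $W=0$ and zero work, and

$$H_p=\sum_i\int_0^{W_i}\big(f_i(\gamma_i(s))-p_i\big)\,ds.$$

This is coercive in $W$, for $p$ and for all nearby targets. Safety follows.

(ii) Since $\dot c=\Phi^\top u$, the impulse is the change in $(\Phi^+)^\top c$, and the work is the change in $\frac12\|c\|^2$. The claims follow.

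(iii) Differentiating Definition 1 at $s=0$ gives $D\mathcal N(\psi)\Lambda\psi=\mathcal N(\psi)$ wherever $\mathcal N$ is differentiable. Taking limits and convex combinations,

$$B\Lambda\psi=\mathcal N(\psi)\qquad\text{for all }B\in\partial\mathcal N(\psi).\tag{3}$$

Along a path of $F$, the pair $(c,u)$ is a path of $S$, and (3) gives $\frac d{dt}\frac12\|\psi\|_\Lambda^2=\langle\mathcal N(\psi),u\rangle$. So the impulse is the change in $W^S$, and the work is the change in $E^S+\frac12\|\psi\|_\Lambda^2$. This proves losslessness and the formula.

Under the additional hypotheses, both summands of $H^F_{p'}$ are bounded below for $p'$ near $p$. On a sublevel set of $H^F_p$, each summand is therefore bounded above. This gives safety. ∎

## Appendix C. Hidden Convex Concave Games

### C.1 General case

> The Lyapunov function makes the gap integrable, which forces one player to converge. Boundedness of the impulse then handles the other player. This replaces LaSalle's principle and applies to nonsmooth and discrete dynamics.

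Fix $z^*=(p,q)\in\mathrm{Solution}(L)$, and let $\Gamma(z)=L(x,q)-L(p,y)\ge0$.

**Proof of Lemma 2.** Each player follows a path, with control $-\nabla_xL$ or $\nabla_yL$. So the derivative equals $-\langle x-x',\nabla_xL\rangle+\langle y-y',\nabla_yL\rangle$. By convexity and concavity, this is at most $[L(x',y)-L(x,y)]+[L(x,y)-L(x,y')]$. ∎

**Lemma 3.** *Let $L$ be strictly convex concave, and let $z:[0,\infty)\to\mathbb R^{n+m}$ be bounded and measurable. Suppose that:*

1. *$\int_0^\infty\Gamma(z)\,dt<\infty$;*
2. *$\int_0^t\nabla L(z)\,ds$ is bounded in $t$;*
3. *uniformly for $t\ge s$, as $s\to\infty$,*
$$\|x(t)-x(s)\|\le C\!\int_s^t\!\|\nabla_xL\|+o(1),\qquad \|y(t)-y(s)\|\le C\!\int_s^t\!\|\nabla_yL\|+o(1).$$

*Then $\mathrm{dist}(z(t),\mathrm{Solution}(L))\to0$.*

*Proof.* Suppose that $\Gamma(z(t_j))\ge\epsilon$ along a sequence $t_j\to\infty$. By condition 3 and boundedness, there is $h>0$ such that $\Gamma\ge\epsilon/2$ on $[t_j,t_j+h]$ for all large $j$. This contradicts condition 1. Hence $\Gamma(z(t))\to0$, and every limit point $(\bar x,\bar y)$ satisfies

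$$L(\bar x,q)=L(p,q)=L(p,\bar y).$$

By symmetry, assume that $L(\cdot,q)$ is strictly convex. Then $\bar x=p$. Also $\bar y$ maximizes $L(p,\cdot)$, so $\nabla_yL(p,\bar y)=0$. Thus $x(t)\to p$ and $\nabla_yL(z(t))\to0$.

Now let $z(t_j)\to(p,\bar y)$. By condition 3, $z(t_j+s)\to(p,\bar y)$ uniformly for $s\in[0,S]$, for each fixed $S$. Condition 2 then bounds $S\|\nabla_xL(p,\bar y)\|$ independently of $S$. Hence $\nabla L(p,\bar y)=0$, and $(p,\bar y)$ is a saddle point. ∎

**Proof of Theorem 1.** By Lemma 2, $H^F_p+H^G_q$ has derivative at most $-\Gamma$. Both terms are bounded below, so both stay bounded above. Safety then bounds the outputs and the Jacobians, and hence the speed of the parameters. The trajectory is therefore global, and condition 1 of Lemma 3 holds.

For each coordinate vector $\mathbf e_i$ and small $\epsilon>0$, the functions $H^F_{p\pm\epsilon\mathbf e_i}=H^F_p\mp\epsilon W_i$ are bounded below. So $W(\theta(t))=-\int_0^t\nabla_xL$ is bounded. The same argument for $G$ completes condition 2.

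Condition 3 follows from Fact 1 and the bound on the Jacobians. ∎

### C.2 Games between deep networks

> For wide-and-deep maps the Lyapunov function is a quadratic form in the parameters. This is why it tolerates kinks and noise.

Let $\boldsymbol\Lambda=\mathrm{diag}(I,\Lambda,I,\Lambda')$, $w^*=(\Phi^+p,0,\Phi'^+q,0)$ and $H(w)=\frac12\|w-w^*\|^2_{\boldsymbol\Lambda}$. By (3) and convexity-concavity,

$$J\nabla H(w)=z-z^*,\qquad\langle V(z),z-z^*\rangle\ge\Gamma(z).\tag{4}$$

**Proof of Theorem 2.** By (4), $\dot H\le-\Gamma$. If the maps are graded, $H$ is coercive, so trajectories are bounded.

Along any bounded trajectory we check the conditions of Lemma 3. Condition 1 holds because $H\ge0$. Condition 2 holds because $\int_0^t\nabla_xL=(\Phi^+)^\top(c(0)-c(t))$, and similarly for $y$. Condition 3 holds because $F$ and $G$ are Lipschitz on bounded sets. This proves (a).

For (b), integrate Lemma 2 using the formulas of Lemma 1. Discard the nonnegative terminal terms and apply Jensen's inequality. ∎

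**Proof of Theorem 3.** Let $R=(H(w_0)+1)/\epsilon$, and let $\tau$ be the first index with $H(w_\tau)>R$. Since $H$ is a coercive quadratic, (4) gives a constant $C$, independent of the steps, such that on $\{k<\tau\}$

$$\mathbb E[H(w_{k+1})\mid\text{past}]\le H(w_k)-\eta_k\Gamma(z_k)+C\eta_k^2.$$

Take $s=1/C$. Summing,

$$\mathbb E\,H(w_{k\wedge\tau})+\mathbb E\sum_{j<k\wedge\tau}\eta_j\Gamma(z_j)\le H(w_0)+1.$$

Hence $\mathbb P(\tau<\infty)\le\epsilon$. The martingale $\sum_{j<k\wedge\tau}\eta_j\zeta_j$ is bounded in $L^2$. So almost surely on $\{\tau=\infty\}$, the iterates are bounded, $\sum\eta_k\Gamma(z_k)<\infty$, and $\sum\eta_k\zeta_k$ converges.

On this event, let $z(t)$ equal $z_k$ on consecutive intervals of length $\eta_k$. Condition 1 of Lemma 3 is immediate. Condition 2 follows by summing the updates of $c$ and $c'$. Condition 3 follows by summing each player's updates, since $\eta_k$ and the tails of the noise series tend to zero. ∎

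### C.3 Losslessness is necessary

> We build an opponent that drives $F$ around a bad loop forever. Gradient ascent forces the opponent's output to satisfy $\langle\dot y,\nabla_yL\rangle=\|\dot\phi\|^2\ge0$ at every instant, and an arbitrary loop is incompatible with this. Step 2 inserts short, fast detours that make the violation small in $L^1$. Step 3 absorbs the remainder in two extra coordinates. Step 4 realizes the resulting signals by a wide-and-deep map.

**Proof of Theorem 4.** For $n=1$, the computation in Lemma 1(i) shows that all loops have zero impulse and work. So $n\ge2$.

Write $g=-u$, so that $\dot\theta=-DF^\top g$. For a loop of duration $T$, let $\bar x$ be the time average of $x=F(\theta)$, and put

$$e=x-\bar x,\qquad P=\int_0^T\langle e,g\rangle\,dt.$$

*Step 1: a piecewise constant loop with $P>0$.* Apply Fact 2 to the fields $(\nabla f_i,\mathbf e_i,f_i)$ on $U\times\mathbb R^n\times\mathbb R$. We obtain a loop with piecewise constant control and the same impulse $W$ and work $E$ as the given one. For this loop, $P=\langle\bar x,W\rangle-E$.

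If $W=0$, then $P\neq0$. If $W\ne0$, then $DF(\theta_0)^\top W\neq0$, so a short motion with control $W$ reaches a point $\theta_1$ with $\langle F(\theta_1),W\rangle\ne E$. Append a trip to $\theta_1$, a long wait there, and the reverse trip. This preserves $W$ and $E$ and brings $\bar x$ close to $F(\theta_1)$, so again $P\ne0$.

Reverse the loop if necessary. Denote its duration, mean and value of $P$ by $T_0$, $\bar x_0$ and $P_0>0$, and extend it periodically.

*Step 2: detours.* We modify the loop so that $g$ is smooth and periodic and there is a smooth periodic function $\Delta>0$ with

$$\dot\Delta<\langle e,\dot g\rangle,\qquad 2\int_0^T\Delta\,dt<P.\tag{5}$$

Choose smooth functions $\alpha,\beta,\gamma$ on $[0,8]$ as follows. Only $\gamma$ depends on the parameter $\epsilon\in(0,\frac12]$.

- $\alpha=1$ on $[0,2]$, $\alpha(6-s)=-\alpha(s)$ on $[0,6]$, $\int_6^7\alpha=0$, and $\alpha=0$ on $[7,8]$.
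- $\beta=0$ on $[0,7]$, $\int_7^8\beta=0$, and $\beta=1$ near $8$.
- $\gamma$ vanishes near $0$, on $[2,4]$ and on $[6,8]$. It is nondecreasing on $[0,\epsilon]$, equal to $1$ on $[\epsilon,1]$, and nonincreasing on $[1,2]$. Also $\gamma(6-s)=-\gamma(s)$ on $[0,6]$.

Suppose that $g$ switches from $g_-$ to $g_+$ at the point $\theta_j$. Let $e_j=F(\theta_j)-\bar x_0$. Choose a unit vector $\nu\perp e_j$, and put $\lambda=\|DF(\theta_j)^\top\nu\|^2>0$. At the switch, insert a time interval of length $8\tau$. On it, with $s\in[0,8]$ the time in units of $\tau$, use

$$g=\alpha(s)g_-+\beta(s)g_++B\tau^{-1/2}\gamma(s)\nu .$$

We will choose $B$, then $\epsilon$, then $\tau$.

On $[0,6]$ the control is odd about $s=3$, so the path retraces itself. On each of $[6,7]$ and $[7,8]$ it follows a single vector field for total time zero. The detour therefore returns exactly to $\theta_j$, and it stays in $U$ for small $\tau$. After treating every switch, we have a smooth periodic path through $\theta_0$, with $T=T_0+O(\tau)$ and $\bar x=\bar x_0+O(\tau)$.

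Define

$$Q(t)=\langle e,g\rangle+\int_0^t\|\dot\theta\|^2.$$

Since $\langle\dot x,g\rangle=-\|\dot\theta\|^2$, we have $\dot Q=\langle e,\dot g\rangle$. In particular, $Q$ is constant between detours. On a detour,

$$\theta=\theta_j-B\tau^{1/2}\Big(\int_0^s\gamma\Big)DF(\theta_j)^\top\nu+O(\tau).$$

Using $\nu\perp e_j$, the increment of $Q$ from the start of the detour is therefore

$$(\alpha(s)-1)\langle e_j,g_-\rangle+\beta(s)\langle e_j,g_+\rangle+B^2\lambda I(s)+O(\tau^{1/2}),\tag{6}$$

where

$$I(s)=\int_0^s\gamma^2-\gamma(s)\int_0^s\gamma .$$

The same expansion shows that $\langle e,g\rangle$ stays bounded as $\tau\to0$. Hence $P\to P_0$.

We have $I\ge-\epsilon$ on $[0,\epsilon]$, and $I'=-\gamma'\int_0^s\gamma\ge0$ on $[\epsilon,2]$. So $I\ge-\epsilon$ on $[0,2]$, where the first two terms of (6) vanish. For $s\ge2$ we have $\gamma(s)\le0\le\int_0^s\gamma$, so $I(s)\ge\int_0^2\gamma^2\ge\frac12$.

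Let $\rho=P_0/(12T_0)$. Choose $B$ so large that, at every switch, the main part of (6) is at least $1$ for $s\ge2$. Then choose $\epsilon$ so that $B^2\lambda\epsilon\le\rho/2$ at every switch. For small $\tau$, $Q$ never falls more than $\rho$ below its value at the start of a detour, and it ends the detour above that value.

Put $m(t)=\inf_{t'\ge t}Q(t')$. This function is continuous and nondecreasing. Like $Q$, it increases by $\int_0^T\|\dot\theta\|^2>0$ over each period. We have $0\le Q-m\le\rho$ outside the detours, and $Q-m=O(1)$ inside them.

Convolving $m$ with a narrow Gaussian gives a smooth $\tilde m$ with the same increase per period, $\tilde m'>0$, and $|\tilde m-m|<\rho$. Then $\Delta=Q-\tilde m+\rho$ is smooth, periodic and positive. It satisfies $\dot\Delta<\dot Q$ and

$$2\int_0^T\Delta\,dt\le6\rho T+O(\tau)=P_0/2+O(\tau).$$

Fixing a small $\tau$ proves (5).

*Step 3: the game.* Let $\bar g$ be the time average of $g$. For $y=(y_1,y_2)\in\mathbb R^n\times\mathbb R^2$, set

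$$L(x,y)=\frac\mu2\|x-\bar x\|^2+\langle x-\bar x,y_1\rangle-\frac\mu2\|y_1-\bar g\|^2-\frac12\|y_2\|^2 .$$

Prescribe $y_1(t)=g-\mu e$. Then $\nabla_xL=g$, so $\theta(t)$ solves its half of (1). The gradient $v_1=\nabla_{y_1}L=e-\mu(y_1-\bar g)$ has mean zero. By (5), we can fix $\mu>0$ so small that

$$\langle\dot y_1,v_1\rangle>\dot\Delta,\qquad\int_0^T\langle y_1,v_1\rangle\,dt>2\int_0^T\Delta\,dt.$$

Define $C_0>0$ by $\int_0^T(2\Delta+C_0)\,dt=\int_0^T\langle y_1,v_1\rangle\,dt$. Let $y_2(t)$ have length $\sqrt{2\Delta+C_0}$ and make one full turn per period, with angular speed proportional to its length. Changing variables to the angle shows that $\int_0^Ty_2\,dt=0$. With $v=\nabla_yL=(v_1,-y_2)$, we obtain

$$\int_0^Tv\,dt=0,\qquad\int_0^T\langle y,v\rangle\,dt=0,\qquad\langle\dot y,v\rangle>0.\tag{7}$$

*Step 4: the opponent.* We seek $G(c',\psi')=ac'+\mathcal N'(\psi')$, with $\psi'\in\mathbb R^2$ and $\mathcal N'=r^4h(\omega)$ in polar coordinates $(r,\omega)$. For smooth $h$, this map is $C^3$ and graded, with $\Lambda'=I/4$.

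Put $c'(t)=a\int_0^tv$, which is periodic and solves its equation in (1). Let $\tilde y=y-ac'$. For small $a>0$, (7) gives $\int_0^T\langle\tilde y,v\rangle\,dt=0$ and $\langle\dot{\tilde y},v\rangle>0$. Define $r(t)$ and $\omega(t)$ by

$$r^2=R^2+8\int_0^t\langle\tilde y,v\rangle,\qquad \dot r^2+r^2\dot\omega^2=\langle\dot{\tilde y},v\rangle,\qquad\dot\omega>0,\quad\omega(0)=0.$$

This is possible for large $R$, because $\dot r=O(1/R)$. Both $r$ and $\dot\omega$ are smooth and $T$-periodic. The angle $\omega(T)$ is continuous in $R$ and tends to zero as $R\to\infty$. Choose $R$ so that $\omega(T)=2\pi/j$ for an integer $j$.

The formula $h(\omega(t))=\tilde y(t)/r(t)^4$ now defines a smooth $2\pi$-periodic function. The curve $\psi'(t)$ with polar coordinates $(r(t),\omega(t))$ satisfies $\mathcal N'(\psi'(t))=\tilde y(t)$.

It remains to check that $\dot\psi'=D\mathcal N'^\top v$. The radial components of both sides equal $4\langle\tilde y,v\rangle/r$. Moreover,

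$$\langle D\mathcal N'^\top v,\dot\psi'\rangle=\langle\dot{\tilde y},v\rangle=\|\dot\psi'\|^2.$$

Since $\dot\omega\neq0$, the angular components agree as well.

Thus $(\theta,c',\psi')$ solves (1), has period $jT$, and passes through $\theta_0$. Its outputs are nonconstant by (7). ∎

**Proof of Theorem 5.** If (a) fails, Theorem 4 refutes both (b) and (c), since its opponent is lossless and safe by Lemma 1.

Assume (a), and consider a periodic trajectory against a lossless opponent. Both players traverse loops. So $\nabla L$ has zero integral over a period, and so does $\Gamma$ by Lemma 2. Lemma 3 and periodicity place all outputs in $\mathrm{Solution}(L)$. Hence $\nabla L=0$ along the trajectory, which is therefore constant. This proves (b).

Now assume also that $\mathrm{Reach}(\theta_0)$ is closed. We show that $W$ and $E$ are locally bounded on it. Let $K_j$ be the set of endpoints of paths from $\theta_0$ that stay in $\{\|\theta\|\le j\}$ and consist of $j$ unit-time pieces with constant controls of norm at most $j$. Each $K_j$ is compact, and $W$ and $E$ are bounded on it. By Fact 2, these sets cover $\mathrm{Reach}(\theta_0)$.

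By Baire's theorem, some $K_j$ contains a nonempty relatively open set $O$. Any reachable point can be steered into $O$. The same control steers a relative neighborhood of that point into $O$, with bounded impulse and work. This proves local boundedness.

Consequently, $W$ and $H^F_p$ are bounded along any trajectory with bounded $\theta(t)$. Lemma 2 then bounds $H^G_q$ above, and the proof of Theorem 1 gives (c). ∎

### C.4 Rates and regularization

> The Lyapunov function brings the outputs near the solution, and a local estimate keeps them there. The remaining slow motion decreases $\|w\|$ along the set of parameters that implement the solution.

**Proof of Theorem 6.** By (4) and strong monotonicity of $V$,

$$\dot H\le-\mu\|z-z^*\|^2-\delta\big(H-\tfrac12\|w^*\|^2_{\boldsymbol\Lambda}\big).$$

So $H$ is bounded, which bounds $w$ in the graded case. Along a bounded trajectory, integrating this inequality and using $\delta\to0$ gives $\liminf\|z-z^*\|=0$.

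Let $A=JJ^\top\succeq\kappa I$ and $K=\langle V,AV\rangle\ge\kappa\mu^2\|z-z^*\|^2$. We have $\dot z=-AV-\delta Jw$ and $\|\dot A\|=O(\sqrt K+\delta)$. Therefore

$$\dot K=2\langle AV,DV\,\dot z\rangle+\langle V,\dot AV\rangle\le-2\mu\kappa K+CK^{3/2}+C\delta\sqrt K.\tag{8}$$

When $K$ is below a small fixed threshold, this gives $\dot K\le-\mu\kappa K+C'\delta^2$. Since $\liminf K=0$ and $\delta\to0$, the trajectory eventually stays below the threshold. Hence $K\to0$, $\int K<\infty$, and $z\to z^*$.

If $\delta=0$, then $K$ decays exponentially, so $\int\sqrt K<\infty$. Gronwall's inequality applied to (8) gives $K=O(e^{-2\mu\kappa t})$. This proves (a).

For (b), let $\Pi=I-J^\top A^{-1}J$ be the orthogonal projection onto $\ker J$. For any $C^2$ function $\varphi(w)$, direct differentiation gives

$$\frac d{dt}\Big[\varphi-\langle A^{-1}J\nabla\varphi,\,z-z^*\rangle\Big]=-\delta\langle\nabla\varphi,\Pi w\rangle+O(K+\delta^2).$$

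The error term is integrable, and the correction inside the brackets tends to zero.

Taking $\varphi=\frac12\|w\|^2$ shows that $\int\delta\|\Pi w\|^2<\infty$. Taking $\varphi=\|\Pi w\|^2$ shows that this quantity changes by $O(\int_s^t\delta)+o(1)$ between large times $s<t$. If it were at least $\epsilon$ at arbitrarily large times, it would be at least $\epsilon/2$ on infinitely many disjoint intervals, each carrying a fixed positive amount of $\int\delta$. This is impossible, so $\Pi w\to0$.

At a limit point, therefore, $c=\Phi^\top\ell$ and $\psi=D\mathcal N^\top\ell$ for some vector $\ell$, while $\Phi c+\mathcal N(\psi)=p$. Eliminating $\ell$ gives

$$\psi+D\mathcal N^\top(\Phi\Phi^\top)^{-1}(\mathcal N(\psi)-p)=0,$$

which is the stated criticality condition. The other player is treated identically. ∎

## Appendix D. Applications

> Within an activation region, each ReLU unit moves by Lorentz transformations. The resulting Lie algebra equals its own commutator algebra, so loops confined to that region realize every impulse.

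**Proof of Theorem 7.** If $\operatorname{rank}\Phi=n$, apply Lemma 1. Otherwise choose $W\ne0$ with $\Phi^\top W=0$.

Let $\psi=(a_k,b_k)_k$. Near its initial value $\psi_0$, we have $f_i=(\Phi c)_i+\frac12\psi^\top M_i\psi$. Here $M_i$ is symmetric and block diagonal. Its $k$th block is $\begin{pmatrix}0&\xi_i^\top\\ \xi_i&0\end{pmatrix}$ if unit $k$ is active on $\xi_i$, and zero otherwise.

Let $\mathfrak g$ be the Lie algebra generated by the $M_i$. It is closed under transposition. Its projection to block $k$ is $\mathfrak{so}(d_k,1)$, where $d_k$ is the dimension of the span of the inputs on which unit $k$ is active. Regularity gives $d_k\ne1$, so each projection has trivial center. Hence $\mathfrak g$ has trivial center.

Suppose that $Z\in\mathfrak g$ is orthogonal to $[\mathfrak g,\mathfrak g]$ in the trace inner product. For all $X,Y\in\mathfrak g$,

$$0=\operatorname{tr}(Z^\top[X,Y])=\operatorname{tr}([Z^\top,X]\,Y).$$

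Taking $Y=[Z^\top,X]^\top$ shows that $Z^\top$ is central, so $Z=0$. Thus $\mathfrak g=[\mathfrak g,\mathfrak g]$. The pairs $(M_i,\mathbf e_i)$ therefore generate all of $\mathfrak g\oplus\mathbb R^n$, because their iterated brackets span $\mathfrak g\oplus0$.

Let $\mathcal U$ be a small connected open neighborhood of the identity in the matrix Lie group of $\mathfrak g$. Apply Fact 2 on $\mathcal U\times\mathbb R^n$ to the fields $(R,\ell)\mapsto(M_iR,\mathbf e_i)$. It gives a control that steers $(I,0)$ to $(I,W)$.

Under this control, $\psi(t)=R(t)\psi_0$ returns to $\psi_0$, and $c$ returns because $\Phi^\top W=0$. For small $\mathcal U$, the path stays where the activation pattern is fixed and $DF$ has rank $n$. It is a loop with impulse $W\neq0$. So the network is not lossless, and Theorem 4 applies. ∎
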